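# Uncomputable Prompt Lengths and Sharp Error Rates of Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

If some soft prompt makes a frozen transformer fit a dataset, how long must that prompt be? For a single layer, Wang et al. (2023) showed that $n$ examples can require $n$ prompt tokens, about as many parameters as suffice for LoRA. We show that the worst case exceeds every computable bound. For every single-head layer of dimension at least 48 with full-rank attention and a contractive MLP branch, we construct datasets with a fixed number of examples and bounded entries, rational whenever the weights are. A prompt can memorize them, but its minimum length is not bounded by any computable function of the dataset. Whether a memorizing prompt exists is undecidable. Both results extend to almost every sufficiently wide multi-head layer with an injective MLP. For approximate memorization with one head, we determine the worst-case rate. On every dataset, prompts of length $m$ come within $O(\log\log m/\log m)$ of the best error over all lengths, and four examples show that this rate is sharp.

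## 1 Introduction

Prompt tuning adapts a pretrained transformer by learning vectors that are placed before the input (Lester et al., 2021). Its parameter count is proportional to the prompt length, so its efficiency depends on how many tokens a task requires.

Wang et al. (2023) studied this question for one transformer layer of dimension $d$. Their Theorem 2 gives datasets that no prompt can memorize. Their Theorem 3 gives datasets of $n<d$ examples that need at least $n$ tokens, or $nd$ parameters. Since LoRA (Hu et al., 2021) succeeds with $O(nd)$ parameters, this bound does not separate the two methods. The authors remark that the true requirement may be larger.

Three questions follow. How far can the lower bound be raised on datasets that some prompt does memorize? Can those datasets be recognized by an algorithm? What changes when a small error is allowed? We answer them in the same model, without designing the weights.

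Our contributions are the following:

- We raise the lower bound beyond every computable function, with a fixed number of examples, and show that memorizability is undecidable (Theorem 1).
- We show that $\Theta(\log\log m/\log m)$ is the worst-case rate at which the optimal training error converges in the prompt length $m$ (Theorem 2).
- We extend the results on exact memorization to multi-head attention with low-rank heads (Theorem 3).

## 2 Related Work

**Memorization with Prompts.** Hu et al. (2025) give an exponential prompt-length requirement for approximate memorization with a transformer that they construct. Meyer et al. (2025) use covering arguments to show that bounded prompts store at most linearly many arbitrary examples, and that this capacity eventually saturates. They also generalize the single-layer impossibility result of Wang et al. Positive results include Petrov et al. (2024) and Hsu and Lai (2026). We ask for the length needed on an individual dataset that is within reach of a given layer.

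**Complexity of Prompting and Transformers.** Yu et al. (2026) prove NP-completeness for hard prompts of polynomial length. Closest to Theorem 1, Sälzer et al. (2025) prove that language emptiness is undecidable for two-layer softmax transformers, and show that one layer is not enough in their uniform-attention model. Yang et al. (2026) rule out computable length-generalization bounds. Both reduce from Hilbert's tenth problem, and the use of token counts as integer unknowns comes from this line of work. Their reductions build the equation into the weights. Here there is one layer, its weights are given, and the equation must be carried by the training examples.

**Power Sums and Moment Problems.** Detecting the numbers $1/n$ through an extremal case of a moment inequality is an idea used by Hatami and Norin (2011) and, for power sums, by Acevedo et al. (2023). We borrow it, along with the standard use of sums of squares to constrain a support. Those papers prove undecidability of polynomial inequalities, whereas we need undecidability of attaining prescribed power sums. A recent preprint (arXiv:2612.27057) proves undecidability for moments of measures with integer support and real masses. Our measures have real support and integer masses.

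## 3 Transformers and Memorization with Prompts

### 3.1 Preliminaries

We write $\mathbf e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean or spectral norm. Logarithms are natural and act entrywise on vectors. For a positive vector $t$, we write $t^\alpha=e^{\langle\log t,\alpha\rangle}$. Sums over multisets count multiplicity.

**Definition 1 (Transformer Layer).** As in Wang et al. (2023), the output at the last token $x$ of a sequence $X$ in $\mathbb R^d$ is
$$\tau(X)=\mathrm{MLP}\Big(x+\sum_{i=1}^h W_o^iW_v^iX\,\mathrm{softmax}\big((W_k^iX)^\top W_q^ix\big)\Big),$$
where $\mathrm{MLP}(z)=z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$. We call the argument of the MLP the *post-attention feature*.

Tokens include any additive positional encoding. A causal mask does not change this output, and a prompt can be treated as a finite multiset.

**Definition 2 (Prompt Length and Training Error).** A prompt $P$ *memorizes* $S=\{(X_i,y_i)\}_{i=1}^n$ if $\tau([P,X_i])=y_i$ for all $i$. Let $m^*(S)$ be the least length of such a prompt, or $\infty$ if there is none. Let
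$$E_S(m)=\inf_{|P|\le m}\max_i\|\tau([P,X_i])-y_i\|,\qquad E_S(\infty)=\inf_m E_S(m).$$

Sections 4 and 5 use the conditions on the weights from Assumption 1 and Lemma 4 of Wang et al.

**Assumption 1.** There is one head, the matrices $A=W_k^\top W_q$ and $V=W_oW_v$ are invertible, and $\|W_1\|\|W_2\|<1$.

The last condition makes the MLP a bi-Lipschitz bijection. The assumption allows, for instance, $A=V=I$ with the identity as MLP.

**Queries and Targets.** An example with last token $x$ has *query* $q=Ax$. Its prompted output is $\mathrm{MLP}(x+V\bar u)$, where the *attention mean* is
$$\bar u=\frac{\sum_{z\in[P,X]}e^{\langle z,q\rangle}z}{\sum_{z\in[P,X]}e^{\langle z,q\rangle}}.$$
We specify an example by its query $q$, a *target* $u$, and its earlier tokens. Its last token is then $x=A^{-1}q$ and its label is $y=\mathrm{MLP}(x+Vu)$. The output error is within constant factors of $\|\bar u-u\|$, and it vanishes exactly when
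$$\sum_{z\in[P,X]}e^{\langle z,q\rangle}(z-u)=0.\tag{1}$$

**LoRA.** If the $n$ unprompted post-attention features are distinct and the MLP has at least $n$ neurons, then a low-rank update with $O(nd)$ parameters fits the labels exactly (Wang et al., 2023, Lemma 5). We use this only for comparison.

## 4 Prompt Length for Exact Memorization

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. For every layer satisfying Assumption 1 with $d\ge48$, there are datasets $S_1,S_2,\dots$, each with $n_0$ examples of 19 tokens, such that:*

1. *The datasets agree except in two input entries, each of the form $a+b/N$ in $S_N$, with $a,b\in\mathbb Q$. If the weights are rational, so are all inputs and labels.*
2. *For every computable $\Lambda:\mathbb N\to\mathbb N$, there is an infinite arithmetic progression of $N$ on which*
$$\Lambda(N)<m^*(S_N)<\infty.$$
3. *The set $\{N:m^*(S_N)<\infty\}$ is undecidable.*
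4. *In each $S_N$, the unprompted post-attention features are distinct.*

For rational weights, $S_N$ is described by $O(\log N)$ bits. By part 4, LoRA memorizes every $S_N$ with $O(d)$ parameters when the MLP has at least $n_0$ neurons. Part 3 shows that the impossibility theorem of Wang et al. cannot be completed to an algorithmic criterion.

We first express a Diophantine equation through power sums, and then construct examples that impose these power sums on the prompt.

**Building the Power-Sum System.** We use Matiyasevich's nine unknowns theorem (Jones, 1982). For every recursively enumerable set $H$ of positive integers, there is an integer polynomial $F$ such that
$$N\in H\iff F(N,n_1,\dots,n_9)=0\ \text{ for some positive integers }n_1,\dots,n_9.$$
Let $H$ consist of those $N=2^k(2b+1)$ for which Turing machine $k$ halts on input $N$. Let $\beta(N)$ be the least value of $n_1+\dots+n_9$ at a solution, or $\infty$ if there is none.

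For computable $\Lambda$, the condition $\beta(N)>\Lambda(N)$ can be tested by a finite search. Let machine $k$ halt exactly when it holds. For odd multiples $N$ of $2^k$, we then have $\beta(N)<\infty$ if and only if $\beta(N)>\Lambda(N)$. At least one of these two statements is true, so
$$\Lambda(N)<\beta(N)<\infty\quad\text{for all odd multiples $N$ of }2^k.\tag{2}$$
In particular $H$ is undecidable, since otherwise we could take $\Lambda=\beta$ on $H$ and $\Lambda=1$ elsewhere.

**Lemma 1.** *There are finite sets $\mathcal A\subset\mathbb Z_{\ge0}^{45}\setminus\{0\}$ and $T_0\subset\mathbb R_{>0}^{45}$, and rational numbers $c_\alpha(N)$, with the following properties. Two of the $c_\alpha(N)$ have the form $a+b/N$, and the others are constant in $N$. For the system*
$$\sum_{t\in T}t^\alpha=c_\alpha(N)\qquad(\alpha\in\mathcal A)\tag{3}$$
*in an unknown finite multiset $T\subset\mathbb R_{>0}^{45}$:*

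- *(i) Every solution has $|T|\ge\beta(N)$.*
- *(ii) If $\beta(N)<\infty$, some solution contains three copies of each point of $T_0$.*
- *(iii) The set $\log T_0$ affinely spans $\mathbb R^{45}$, and no linear combination of the monomials $t^\alpha$, $\alpha\in\mathcal A$, equals 1 throughout $T_0$.*

The proof is in Appendix A.1. Attention produces monomials naturally, because the token $\log t$ has unnormalized weight $t^\alpha$ under the query $\alpha$. The difficulty is that each example imposes $d$ equations, and we want only one of them. The next two lemmas, proved in Appendices A.2 and A.3, let us satisfy the others exactly.

**Lemma 2.** *Let $\mathcal B$ be a finite subset of a Euclidean space $U$. For any vectors $r_\alpha\in U$, there is a finite multiset $P\subset U$ such that*
$$\sum_{p\in P}e^{\langle p,\alpha\rangle}(p-\alpha)=r_\alpha\qquad(\alpha\in\mathcal B).$$

**Lemma 3.** *There is $s^*\in\mathbb Q^{45}$ such that every finite multiset $T\subset\mathbb R_{>0}^{45}$ containing three copies of each point of $T_0$ carries a strictly positive probability vector $\pi$ with*
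$$\sum_{t\in T}\pi_t\log t=s^*,\qquad-\sum_{t\in T}\pi_t\log\pi_t=\log2.$$
*Copies of a point may have different probabilities.*

**Constructing the Dataset.** Identify $\mathbb R^{45}$ with the span of $\mathbf e_3,\dots,\mathbf e_{47}$. There are $n_0=|\mathcal A|+4$ examples. The integers $\xi_\alpha$ and $\xi$ below will be chosen last.

For each $\alpha\in\mathcal A$, take an example with query and target both equal to $\alpha$. Let $x=A^{-1}\alpha$, and let $z$ be the orthogonal projection of $x$ onto $\mathbb R\alpha$. The input consists of 15 zero tokens followed by
$$-c_\alpha(N)\mathbf e_1,\quad \xi_\alpha\mathbf e_d,\quad 2z-x,\quad x.$$
The last two tokens have equal scores and opposite first coordinates. Hence (1) becomes
$$\sum_{p\in P}e^{\langle p,\alpha\rangle}(p-\alpha)=c_\alpha(N)\mathbf e_1-r_\alpha\tag{4}$$
for some $r_\alpha\perp\mathbf e_1$.

The remaining four examples have queries $q_j=j\mathbf e_1+\mathbf e_2$ for $j=0,1,2,3$, and all have target $\mathbf e_2$. Put
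$$x_j=A^{-1}q_j,\qquad a_j=\langle x_j,q_j\rangle,\qquad p^*=\mathbf e_1+s^*.$$
Let $C$ be the multiset containing $\xi\mathbf e_d$ and, for each $i=0,1,2,3$, two copies of $a_i\mathbf e_2$ and three copies of $i\mathbf e_2$. Obtain the $j$-th input from these 21 tokens by two replacements:

- Replace two copies of $a_j\mathbf e_2$ by $2a_j\mathbf e_2-x_j$ and $x_j$, placing $x_j$ last.
- Replace three copies of $j\mathbf e_2$ by the single token $3j\mathbf e_2-2p^*$.

All tokens in the first replacement have score $a_j$, and it leaves the left side of (1) unchanged. All tokens in the second have score $j$, and it changes that side by $-2e^j(p^*-\mathbf e_2)$. Hence (1) becomes
$$\sum_{p\in P}e^{jp_1+p_2}(p-\mathbf e_2)=2e^j(p^*-\mathbf e_2)-r\qquad(j=0,1,2,3),\tag{5}$$
where $r=\sum_{z\in C}e^{z_2}(z-\mathbf e_2)$ is orthogonal to $\mathbf e_1$ and independent of $j$.

*Proof of Theorem 1.* Part 1 follows from the construction. By (2), parts 2 and 3 follow once we show that $m^*(S_N)\ge\beta(N)$, and that $m^*(S_N)$ is finite when $\beta(N)$ is.

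Suppose that $P$ memorizes $S_N$. The first coordinates of (5) give
$$\sum_{p\in P}p_1e^{p_2}f(e^{p_1})=2f(e)$$
for every polynomial $f$ of degree at most 3. Taking $f(\lambda)=(\lambda-1)(\lambda-e)^2$ yields
$$\sum_{p\in P}e^{p_2}\,p_1(e^{p_1}-1)(e^{p_1}-e)^2=0.$$
Every term is nonnegative, so every token has $p_1\in\{0,1\}$. The first coordinates of (4) now say that the points $(e^{p_3},\dots,e^{p_{47}})$, taken over tokens with $p_1=1$, solve (3). Thus $|P|\ge\beta(N)$.

Conversely, suppose that $\beta(N)<\infty$. Take $T$ from Lemma 1(ii) and $\pi$ from Lemma 3, and begin with the tokens
$$\mathbf e_1+\log(2\pi_t)\,\mathbf e_2+\log t\qquad(t\in T).$$
They satisfy the first coordinate of (4). Since $\sum_t\pi_t\log(2\pi_t)=0$, they contribute exactly $2e^j(p^*-\mathbf e_2)$ to (5).

All remaining discrepancies therefore lie in $\mathbf e_1^\perp$, and the four equations (5) have the same discrepancy. An additional token $p\in\mathbf e_1^\perp$ contributes $e^{\langle p,\mathbf e_2\rangle}(p-\mathbf e_2)$ to each of these four. Lemma 2, with $U=\mathbf e_1^\perp$ and $\mathcal B=\mathcal A\cup\{\mathbf e_2\}$, supplies finitely many tokens that remove all the discrepancies.

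For part 4, note that $\mathbf e_d$ is orthogonal to every query. An example with padding token $\xi'\mathbf e_d$ has unprompted feature $\xi'V\mathbf e_d/Z$ plus a vector bounded independently of $N$ and $\xi'$. Its softmax denominator $Z$ depends on neither. The last four examples have distinct denominators $\sum_{z\in C}e^{z_2}-2e^j$, so a large $\xi$ separates their features. Choosing the $\xi_\alpha$ successively large enough separates the rest, for all $N$ at once. ∎

## 5 Prompt Length for Approximate Memorization

Theorem 1 uses exact equality. When an error is allowed, the worst-case dependence on that error can be determined.

**Theorem 2.** *Let the layer satisfy Assumption 1.*

*(a) For every dataset $S$, there is a constant $C$ such that, for all large $m$,*
$$E_S(m)\le E_S(\infty)+C\,\frac{\log\log m}{\log m}.$$

*(b) If $d\ge3$, there are a constant $c>0$ and a dataset of four two-token examples, with distinct unprompted post-attention features, such that $E_S(\infty)=0$ and, for all large $m$,*
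$$E_S(m)\ge c\,\frac{\log\log m}{\log m}.$$

On the dataset in (b), error $\epsilon$ therefore takes $(1/\epsilon)^{\Theta(1/\epsilon)}$ tokens, while LoRA fits it exactly with four neurons. The lower bound also holds for exactly memorizable datasets. Given $\epsilon$, replace the labels by the outputs of a prompt with error at most $\epsilon$, and apply (b) with error $2\epsilon$.

A prompt affects an example with query $q$ only through
$$Z_q=\sum_{p\in P}e^{\langle p,q\rangle},\qquad g_q=\sum_{p\in P}e^{\langle p,q\rangle}p.$$
The following dataset uses pairs of examples with a shared last token, as in Wang et al., to prescribe both quantities.

**Example 1.** For $i=1,2$, let $x_i=A^{-1}\mathbf e_i$ and $\sigma_i=e^{\langle x_i,\mathbf e_i\rangle}$. Take the inputs $[\pm\xi_i\mathbf e_3,x_i]$ with targets
$$u_i^\pm=\frac{g_i^*\pm\xi_i\mathbf e_3+\sigma_ix_i}{2+\sigma_i},\qquad g_1^*=-\mathbf e_1-\mathbf e_2,\quad g_2^*=0.$$
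Choose $\xi_1=1$ and $\xi_2$ large, so that the unprompted features are distinct.

The two attention means for query $\mathbf e_i$ differ by $2\xi_i\mathbf e_3/(Z_{\mathbf e_i}+1+\sigma_i)$. Consequently, for small $\epsilon$, the training error is $O(\epsilon)$ if and only if
$$Z_{\mathbf e_i}=1+O(\epsilon),\qquad g_{\mathbf e_i}=g_i^*+O(\epsilon)\qquad(i=1,2).\tag{6}$$
Consider the prompt with one zero token and $\lceil e^R/R\rceil$ copies of $-R\mathbf e_1-(R+\log R)\mathbf e_2$. It satisfies (6) with $\epsilon=\log R/R$, so $E_S(\infty)=0$.

Condition (6) asks for two attention distributions on the prompt that are close in Kullback–Leibler divergence, but whose entropies differ by about 1. This requires an enormous support. Appendix A.4 proves the resulting lower bound, and Appendix A.5 proves (a).

## 6 Extension to the Multi-Head Setting

Now let there be $h\ge2$ heads of size $s$, with $d\ge hs$. Write $K=W_k^1$ and $V_1=W_v^1$, and let $V'$ be the vertical stack of $W_v^2,\dots,W_v^h$.

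**Assumption 2.** The vertical stacks $[W_q^1;\dots;W_q^h]$, $[V_1;V']$, $[K;V_1]$ and $[K;V']$ have full row rank. The matrix $[W_o^1,\dots,W_o^h]$ has full column rank, and the MLP is injective.

The rank conditions hold for almost all attention weights.

**Theorem 3.** *Under Assumption 2 with $s\ge45$, there are datasets $S_N$, each with $2|\mathcal A|$ examples of four tokens, for which parts 2 and 3 of Theorem 1 hold. Their entries are affine in $1/N$, and are rational if the weights are.*

The proof, in Appendix A.6, imposes (3) on the keys of the first head and makes the other heads attend uniformly.

## 7 Conclusions

For one frozen layer, the number of examples gives no bound on the prompt length needed to memorize them. There is not even a computable bound in terms of the whole dataset. Allowing error $\epsilon$ gives a sharp worst case of $(1/\epsilon)^{\Theta(1/\epsilon)}$ tokens. In particular, a nearly flat curve of loss against prompt length need not indicate a positive limiting loss.

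The cost comes from having to repeat a token in order to increase its weight. Suppose that each prompt token in a single-head layer also had a trainable scalar added to its score. Carathéodory's theorem for cones would then reproduce all the pairs $(Z_q,g_q)$ of $n$ examples with at most $n(d+1)$ tokens. One extra parameter per token thus removes both single-head lower bounds.

**Limitations.** Like Wang et al., we use exact real arithmetic, unrestricted prompt norms and no layer normalization. The constant $n_0$ comes from a universal Diophantine equation, and we have not optimized it or the dimension thresholds. Theorem 2 is proved for one head, and its constants depend on the layer and the dataset.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

**Sums of polynomials.** Let $\omega=(\kappa,\theta_0,\dots,\theta_9)\in\mathbb R_{>0}^{11}$, and define the polynomial
$$\tilde F(\theta)=(\theta_0\cdots\theta_9)^{\deg F}F(1/\theta_0,\dots,1/\theta_9).$$
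Let $\chi_1(\kappa),\dots,\chi_{11}(\kappa)$ be the Lagrange basis for the nodes $1,\dots,11$. The table lists 31 rational polynomials $f_j$ with values $\gamma_j(N)$. In the last three rows, $i$ ranges over $1,\dots,9$.

| $f_j(\omega)$ | $\gamma_j(N)$ |
|---|---|
| $\prod_{l=1}^{11}(\kappa-l)^2$ | $0$ |
| $\chi_{10}$ | $1$ |
| $\chi_{10}\theta_0$ | $1/N$ |
| $\chi_{10}\tilde F(\theta)$ | $0$ |
| $\chi_i\theta_i$ | $1$ |
| $\chi_i\theta_i^2-\chi_{10}\theta_i$ | $0$ |
| $\chi_i\theta_i^3-\chi_{10}\theta_i^2$ | $0$ |

These polynomials are nonzero and distinct. Here we use $\tilde F\notin\{0,1,\theta_0\}$, which holds because $H$ is neither empty nor everything.

Suppose that a finite multiset $\Omega$ satisfies
$$\sum_{\omega\in\Omega}f_j(\omega)=\gamma_j(N)\qquad(j=1,\dots,31).\tag{7}$$
The first row forces $\kappa\in\{1,\dots,11\}$. By the next three, exactly one point has $\kappa=10$, and its coordinates $\theta^*$ satisfy $\theta_0^*=1/N$ and $\tilde F(\theta^*)=0$. The last three rows give
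$$\sum_{\omega:\,\kappa=i}\theta_i(\theta_i-\theta_i^*)^2=(\theta_i^*)^2-2(\theta_i^*)^2+(\theta_i^*)^2=0.$$
Thus $\theta_i=\theta_i^*$ at every point with $\kappa=i$. If there are $n_i$ such points, then $n_i\theta_i^*=1$. It follows that $F(N,n_1,\dots,n_9)=0$, so $|\Omega|\ge\beta(N)$.

Conversely, given a positive integer solution, put $\theta=(1/N,1/n_1,\dots,1/n_9)$ and $n_{10}=1$. Taking $n_i$ copies of $(i,\theta)$ for $i=1,\dots,10$ solves (7). Moreover, $|f_j(i,\theta)|\le1/n_i$ for all $j$.

**Passing to monomials.** Write points of $\mathbb R_{>0}^{45}$ as $t=(\rho,\phi,w,v_1,\dots,v_{31},\omega)$. Let
$$G(t)=\rho\sum_j\big(v_j-w-f_j(\omega)\big)^2,\qquad\Gamma=\{t\in\mathbb R_{>0}^{45}:G(t)=0\}.$$
Let $\mathcal A$ index two families of monomials:

- those occurring in $G$, which form a vector $\rho\,\psi(w,v,\omega)$;
- $w\phi^l$ for $0\le l\le4$, and $v_j\phi^l$ for $l=0,1$ and all $j$.

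Call a point of $\Gamma$ *neutral* if $\phi=1$, or if $\phi=2$ and $\kappa=11$. All $f_j$ vanish when $\kappa=11$, so $(\phi-1)(v_j-w)=0$ at every neutral point. Rational points are dense in the neutral set, because $v$ is a rational polynomial function of the other coordinates.

**Choice of $T_0$.** We verify (iii) for the whole neutral set. By continuity and finite dimensionality, it then holds for a finite set $T_0$ of rational neutral points.

Suppose that an affine function of $\log t$ vanishes on the neutral set, and first take $\phi=1$. Varying $\rho$ shows that the coefficient of $\log\rho$ is zero. Fix $\omega$ with $0,f_1(\omega),\dots,f_{31}(\omega)$ distinct, and differentiate in $w$ for large $w$. The functions $1/w$ and $1/(w+f_j(\omega))$ are linearly independent, so the coefficients of $\log w$ and $\log v_j$ vanish. Varying $\omega$ removes the coefficients of $\log\omega$ and the constant term. A neutral point with $\phi=2$ removes the last coefficient.

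For the second claim in (iii), take $\phi=1$, fix $\omega$ with $\kappa=11$, and let $\rho=w=v_1=\dots=v_{31}\to0$. Every monomial in $\mathcal A$ tends to zero, so no combination of them is identically 1.

**Choice of $c_\alpha(N)$.** Choose rational points $b_1,\dots,b_M\in\Gamma$ with $\rho=\phi=1$ whose vectors $\psi(b_k)$ span the same space as $\psi(\Gamma)$. This is possible because $\psi$ involves neither $\rho$ nor $\phi$. Let $T_1$ consist of these points and three copies of $T_0$. Define
$$c_\alpha(N)=\sum_{t\in T_1}t^\alpha+\begin{cases}20\cdot2^l&\text{for the monomial }w\phi^l,\\(20+\gamma_j(N))\,2^l&\text{for the monomial }v_j\phi^l,\\0&\text{for monomials of }G.\end{cases}$$
Only one $\gamma_j$ depends on $N$, so only two of these numbers do.

**Proof of (i).** All points of $T_1$ are neutral. Linear combinations of (3) therefore give
$$\sum_TG=0,\qquad\sum_Tw(\phi-1)^2(\phi-2)^2=0,\qquad\sum_T(\phi-1)(v_j-w)=\gamma_j(N).$$
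The first two force $T\subset\Gamma$ and $\phi\in\{1,2\}$. By the third, the $\omega$-parts of the points with $\phi=2$ solve (7). Hence $|T|\ge\beta(N)$.

**Proof of (ii).** Take the solution of (7) constructed above. Lift each copy of $(i,\theta)$ to $\Gamma$ by setting
$$\rho=\eta,\qquad\phi=2,\qquad w=2/n_i,\qquad v_j=w+f_j(i,\theta)>0,$$
and add these points to $T_1$. Their $w$-coordinates sum to 20, so (3) holds for the second family of monomials.

Their contribution to the first family is $\eta\sum_k\lambda_k\psi(b_k)$, for some $\lambda_k$ independent of $\eta$. Cancel it by changing the $\rho$-coordinate of $b_k$ to $1-\eta\lambda_k$, which is positive for small $\eta>0$. This does not affect the second family. ∎

### A.2 Proof of Lemma 2

Put $\Psi(p)=\big(e^{\langle p,\alpha\rangle}(p-\alpha)\big)_{\alpha\in\mathcal B}$, and let $\ell$ be a nonzero linear functional on $U^{\mathcal B}$. The function $\ell\circ\Psi$ is not identically zero, because exponentials with distinct frequencies are linearly independent over the polynomials. Completing the square shows that its mean under the standard Gaussian is zero. It therefore takes both signs.

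This has two consequences. First, the directional derivatives of $\Psi$, taken over all points, span $U^{\mathcal B}$. For some $M$, the map $(p_1,\dots,p_M)\mapsto\sum_i\Psi(p_i)$ thus has a surjective derivative somewhere, and its image contains a ball $B(c,\delta)$.

Second, the convex cone generated by $\Psi(U)$ lies in no closed half-space, so it is all of $U^{\mathcal B}$. Hence $-c=\sum_k\lambda_k\Psi(z_k)$ for finitely many $z_k\in U$ and $\lambda_k\ge0$.

Sums of $J$ elements of the ball cover $B(Jc,J\delta)$. Adding $\lfloor J\lambda_k\rfloor$ copies of each $\Psi(z_k)$ moves the center to a point of norm at most $\sum_k\|\Psi(z_k)\|$. As $J\to\infty$, these balls cover $U^{\mathcal B}$. ∎

### A.3 Proof of Lemma 3

Let $h_2$ be the binary entropy in nats. Choose $\delta>0$ so small that
$$h_2(\delta)+\delta(1+\log|T_0|)<\log2<(1-\delta)\log3.$$
Fix $t^0\in T_0$. By Lemma 1(iii), the convex hull of $\log T_0$ has nonempty interior. Choose an interior point $\bar s$ for which $s^*=(1-\delta)\log t^0+\delta\bar s$ is rational.

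Given $T$, there is a strictly positive distribution $\pi'$ on $T$ under which $\log t$ has mean $\bar s$, and whose entropy is at most $1+\log|T_0|$. To obtain it, give the uniform distribution on $T$ a sufficiently small weight. Then place the remaining weight on one copy of $T_0$ so as to correct the mean, which is possible because $\bar s$ is interior.

For any distribution $\nu$ on three copies of $t^0$, the vector $\pi=(1-\delta)\nu+\delta\pi'$ is strictly positive and gives mean $s^*$. If $\nu$ is a point mass, its entropy is at most $h_2(\delta)+\delta(1+\log|T_0|)$. If $\nu$ is uniform, its entropy is at least $(1-\delta)\log3$, by concavity. Some intermediate $\nu$ gives entropy $\log2$. ∎

### A.4 Proof of Theorem 2(b)

Let a prompt of length at most $m$ have error at most $\epsilon$ on Example 1, with $\epsilon$ small. For each token, write $a=e^{p_1}$ and $b=e^{p_2}$. By (6),
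$$\sum a,\ \sum b=1+O(\epsilon),\qquad\sum a\log a,\ \sum a\log b=-1+O(\epsilon),\qquad\sum b\log b=O(\epsilon).$$
Every $b$ is at most $1+O(\epsilon)$, so the positive terms of the last sum total $O(\epsilon)$. Hence $\sum b|\log b|=O(\epsilon)$. The nonnegative numbers $D=a\log(a/b)-a+b$ also sum to $O(\epsilon)$.

Let $I$ be the set of tokens with $a>\epsilon^{-1/2}b$, and put $\mu=\sum_Ia$. On $I$ we have $D\ge a\big(\tfrac12\log(1/\epsilon)-1\big)$. Therefore
$$\mu=O\Big(\frac{\epsilon}{\log(1/\epsilon)}\Big),\qquad\sum_Ia\log(a/b)\le\sum_ID+\mu=O(\epsilon).$$
The tokens outside $I$ satisfy $\sum a|\log b|\le\epsilon^{-1/2}\sum b|\log b|=O(\sqrt\epsilon)$. It follows that
$$\sum_Ia\log\frac1a=\sum_Ia\log\frac1b-\sum_Ia\log\frac ab\ge1-O(\sqrt\epsilon).$$
By concavity, the left side is at most $\mu\log(m/\mu)\le\mu\log m+1/e$. Thus
$$\log m\ge\frac1{2\mu}=\Omega\Big(\frac{\log(1/\epsilon)}{\epsilon}\Big).$$
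This fails for $\epsilon=c\log\log m/\log m$ when $c$ is small and $m$ is large. ∎

### A.5 Proof of Theorem 2(a)

For a finite set $Q$ of queries and small $\epsilon>0$, define
$$\Phi(p)=\big(e^{\langle p,q\rangle}(1,p)\big)_{q\in Q},\qquad w(p)=\max_{q\in Q}e^{\langle p,q\rangle},\qquad L=3\log\frac1\epsilon,\qquad R=\frac L\epsilon.$$
Call $p$ *light* if $w(p)\le\epsilon^3$.

We use Hoffman's bound (Hoffman, 1952). For a feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The constant depends only on the coefficient matrix.

**Lemma 4.** *Let $Q$ lie in a Euclidean space $U$. Let $\mu$ be a finitely supported nonnegative measure on $U$ with $\int w(p)(1+\|p\|)\,d\mu\le B$. Then there is a nonnegative measure $\mu'$ on $U$ with $O(1)$ atoms, all of norm $O(R)$, and total mass at most $e^{O(R)}$, such that*
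$$\int\Phi\,d\mu'=\int\Phi\,d\mu+O(\epsilon).$$
*If all atoms of $\mu$ are light, so are those of $\mu'$. The constants depend only on $U$, $Q$ and $B$.*

*Proof.* Consider an atom with $\|p\|>R$. Let $q^*$ attain $w(p)$, and put $\Delta_q=\langle p,q^*-q\rangle\ge0$. Impose the following conditions on $p'$:

- $\langle p',q^*-q\rangle=\Delta_q$ whenever $\Delta_q\le L$;
- $\langle p',q^*-q\rangle\ge L$ whenever $\Delta_q>L$;
- $\langle p',q^*\rangle\le-L$ if $p$ is light.

The point $p$ satisfies them, and $Rp/\|p\|$ violates each by at most $L$. Only finitely many coefficient matrices can occur. Hoffman's bound therefore gives a solution $p'=Rp/\|p\|+O(L)$.

The query $q^*$ also attains $w(p')$, and the ratios $e^{\langle p',q\rangle}/w(p')$ and $e^{\langle p,q\rangle}/w(p)$ differ by at most $\epsilon^3$. Since $1/R\le L/R=\epsilon$,
$$\frac{\Phi(p')}{w(p')R}=\frac{\Phi(p)}{w(p)\|p\|}+O(\epsilon).$$
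Move each such atom to $p'$ and multiply its mass by $w(p)\|p\|/(w(p')R)$. The total change in $\int\Phi$ is $O(\epsilon B)$.

Carathéodory's theorem for cones now reduces the support to $O(1)$ atoms without changing the integral. Finally, $e^{\langle p,q\rangle}\ge e^{-O(R)}$ on the support and $\int e^{\langle p,q\rangle}d\mu'=O(1)$, which bounds the mass. ∎

*Proof of Theorem 2(a).* For every small $\epsilon$, we construct a prompt of length at most $e^{O(R)}$ with error at most $E_S(\infty)+O(\epsilon)$. Taking $\epsilon$ to be a large multiple of $\log\log m/\log m$ then proves the theorem.

Let $Q$ be the set of distinct queries. Take a sequence of prompts whose errors tend to $E_S(\infty)$. Their attention means are bounded, so $\|g_q\|=O(1+Z_q)$. Passing to a subsequence, we may assume that $Z=\max_qZ_q$ is either bounded or tends to infinity. Constants below may depend on this sequence, but not on $\epsilon$.

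**Case 1: $Z$ is bounded.** Take a prompt in the sequence with error at most $E_S(\infty)+\epsilon$. It has $O(\epsilon^{-3})$ tokens that are not light, so we may assume that it has a light token.

Project all tokens onto $U=\operatorname{span}Q$, which preserves their scores. The scores are bounded above by $\log Z$, and $\langle g_q,q'\rangle=O(1)$ for all $q,q'\in Q$. Hence
$$\sum_pe^{\langle p,q\rangle}|\langle p,q'\rangle|=O(1).$$
Since $\max_{q'}|\langle p,q'\rangle|$ is a norm on $U$, we obtain $\sum_pw(p)(1+\|p\|)=O(1)$.

Keep the tokens that are not light. Apply Lemma 4 to the counting measure of the light ones, and round the resulting masses down to integers. Rounding changes $\int\Phi$ by $O(\epsilon^3R)=O(\epsilon)$.

It remains to restore the components of $g_q$ in $U^\perp$. The open set $\{b\in U:w(b)(1+\|b\|)<\epsilon\}$ is nonempty, since it contains large multiples of a projected light token. By independence of exponentials, it contains $|Q|$ points $b_k$ for which the matrix $(e^{\langle b_k,q\rangle})$ is invertible. Add the tokens $b_k+\zeta_k$, choosing $\zeta_k\in U^\perp$ to restore those components exactly.

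The new prompt has length at most $e^{O(R)}$ and reproduces every $(Z_q,g_q)$ up to $O(\epsilon)$. The input tokens keep the softmax denominators bounded away from zero, so the outputs change by $O(\epsilon)$.

**Case 2: $Z\to\infty$.** If $q$ attains $Z\ge1$, then $g_q/Z_q=O(1)$. Jensen's inequality gives
$$Z_{q'}\ge Z_q\exp\langle g_q/Z_q,\,q'-q\rangle,$$
so all $Z_q$ are $\Theta(Z)$. Take a prompt in the sequence with error at most $E_S(\infty)+\epsilon$ and $Z\ge1/\epsilon$. Its attention means are $g_q/Z_q+O(\epsilon)$.

Now let $U=\operatorname{span}(Q-Q)$. For $\zeta\in U^\perp$, the number $\ell(\zeta)=\langle\zeta,q\rangle$ is the same for all $q\in Q$. Decompose each token as $p^U+p^\perp$, and place mass $e^{\ell(p^\perp)}/Z$ at $p^U$. The resulting measure $\mu$ satisfies $\int\Phi\,d\mu=(Z_q,g_q^U)_q/Z$.

Since $\max(t,0)\le e^t$,
$$\int e^{\langle p,q\rangle}\max(\langle p,q'-q\rangle,0)\,d\mu\le Z_{q'}/Z\le1.$$
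The corresponding signed integral is $O(1)$, and hence so is the integral with $|\langle p,q'-q\rangle|$. For each $q$, the function $\max_{q'}|\langle p,q'-q\rangle|$ is a norm on $U$. Lemma 4 therefore applies, with the queries projected onto $U$, and gives a measure $\mu'$.

The projected queries are distinct. Fix $|Q|$ points $b_k\in U$, independent of $\epsilon$, for which $(e^{\langle b_k,q\rangle})$ is invertible. Solve
$$\sum_ke^{\langle b_k,q\rangle}\zeta_k=g_q^\perp/Z\qquad(q\in Q)$$
with $\zeta_k\in U^\perp$ of norm $O(1)$. Add to $\mu'$ an atom of mass $\epsilon e^{-\ell(\zeta_k)/\epsilon}$ at each point $b_k+\zeta_k/\epsilon$. The new measure has $O(1)$ atoms of norm $O(R)$ and total mass at most $e^{O(R)}$, and
$$\int\Phi=(Z_q,g_q)_q/Z+O(\epsilon).$$

Multiply all masses by $M=e^{C'R}$ and round down to obtain a prompt. Rounding changes $\int\Phi$ by at most $e^{O(R)}$. For a large constant $C'$, both this change and the contributions of the input tokens are at most $\epsilon M$. The new attention means are again $g_q/Z_q+O(\epsilon)$, and the length is at most $e^{O(R)}$. ∎

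### A.6 Proof of Theorem 3

Regard $\mathbb R^{45}$ as a coordinate subspace of $\mathbb R^s$. For each $\alpha\in\mathcal A$ and $u\in\{0,\mathbf e_1\}\subset\mathbb R^s$, choose tokens satisfying
$$\begin{aligned}
W_q^1x&=\alpha,& W_q^ix&=0\quad(i\ge2),\\
Kz_1&=Kx,& V_1z_1&=2u-V_1x,\\
Kz_2&=0,& V_1z_2&=(1+c_\alpha(N))u,\\
V_1z_3&=u,& V'z_3&=-V'(x+z_1+z_2).
\end{aligned}$$
Assumption 2 provides fixed right inverses for these systems, which can be taken rational if the weights are. Take the input $[z_1,z_2,z_3,x]$ and the label $\mathrm{MLP}(x+W_o^1u)$. All entries are affine in $1/N$.

The example is memorized exactly when the first head returns $u$ and the other heads, which attend uniformly, return zero. This means
$$\sum_{p\in P}e^{\langle Kp,\alpha\rangle}(V_1p-u)+c_\alpha(N)u=0,\qquad V'\sum_{p\in P}p=0.$$
Using both values of $u$, we see that $P$ memorizes $S_N$ if and only if, for all $\alpha\in\mathcal A$,
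$$\sum_{p\in P}e^{\langle Kp,\alpha\rangle}=c_\alpha(N),\qquad\sum_{p\in P}e^{\langle Kp,\alpha\rangle}V_1p=0,\qquad V'\sum_{p\in P}p=0.\tag{8}$$
The first condition is (3), so $m^*(S_N)\ge\beta(N)$.

If $\beta(N)<\infty$, take $T$ from Lemma 1(ii). By Lemma 1(iii), there are real numbers $\lambda_t$ with $\sum_t\lambda_t=1$ and $\sum_t\lambda_tt^\alpha=0$ for all $\alpha\in\mathcal A$. By Assumption 2, we can choose $p_t^0$ and $\zeta$ with
$$Kp_t^0=\log t,\qquad V_1p_t^0=0,\qquad K\zeta=0,\qquad V'\zeta=-V'\sum_tp_t^0.$$
The tokens $p_t^0+\lambda_t\zeta$ satisfy (8), so $m^*(S_N)<\infty$. The theorem now follows from (2) and the undecidability of $H$. ∎
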